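# State Estimation of Linear Systems with Bounded Uncertain Inputs: Entropy, Achievable Bit Rates, and the Logarithmic Price of Zero Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-estimation entropy $h_{\rm est}(\varepsilon)$ of Sibai and Mitra is a lower bound on the bit rate at which the state of a system with uncertain inputs can be tracked to within $\varepsilon$. We determine how nearly this bound can be attained for linear time-invariant systems. Suppose that the state has dimension $n\ge2$, the initial state is known, the input ranges over a compact convex symmetric set, and the sensor samples the full state. Then fixed-rate, zero-delay estimation over a noiseless channel, with error $O(\varepsilon\log n)$, is possible at every bit rate above a universal multiple of $h_{\rm est}(\varepsilon)$. No constant depends on the system matrix, the input set, or the norm. The order $\log n$ cannot be improved, even for stable single-input systems and the infinity norm. More precisely, for every $\kappa\ge44$, the worst-case ratio of the minimal bit rate at accuracy $\kappa\varepsilon$ to $h_{\rm est}(\varepsilon)$ is $n^{\Theta(1/\kappa)}$, up to constant factors. The upper bound extends to linear systems whose inputs have affine-bounded pointwise variation, provided the sensor observes the input. No bound of this kind holds for inputs of bounded total variation, or for general nonlinear systems.

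## I. Introduction

A sensor observes a system driven by an unknown input and reports to a remote estimator over a digital channel. How fast must the channel be if the estimation error may never exceed $\varepsilon$? For linear systems, the classical data-rate theorem answers a weaker question. It gives the rate above which the error can be kept below *some* bound, and this rate is zero for every stable system.

Sibai and Mitra [1] approached the question at a prescribed accuracy through the $\varepsilon$-estimation entropy $h_{\rm est}(\varepsilon)$. This is the growth rate of the number of functions needed to approximate all trajectories to within $\varepsilon$. They proved that the minimal bit rate $R(\varepsilon)$ is at least $h_{\rm est}(\varepsilon)$. They also gave an estimation algorithm, whose rate is expressed through bounds on the Jacobians of the dynamics. It remained open whether any algorithm works at a rate comparable to the entropy itself.

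The difficulty is that entropy is an offline quantity. It counts the bits needed by a sensor that sees a whole trajectory before it transmits. A real sensor transmits before it knows the future input, and it cannot save unused capacity for a later burst. Block coding does not help directly, since the error can grow exponentially while a block is being collected.

We answer the question, up to universal constants, for systems $\dot x=Ax+u$ in $\mathbb R^n$ with known initial state and with inputs in a compact convex symmetric set. For $n\ge2$ and any norm or seminorm,

$$
h_{\rm est}(\varepsilon)\le R(\varepsilon)
\qquad\text{and}\qquad
R\big((30\lceil\log_2 n\rceil+14)\,\varepsilon\big)\le 424\,h_{\rm est}(\varepsilon).
$$

The first inequality is from [1]. The second is a case of Theorem 1 below. We have not optimized the constants. Our algorithm uses exponentially large codebooks, and we make no claim of computational efficiency.

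The contributions of this paper are as follows.

1. For these systems, we construct an estimator with error $\kappa\varepsilon$ at any rate above $424\,n^{74/\kappa}h_{\rm est}(\varepsilon)$, for every $\kappa\ge44$ (Section IV and Corollary 2).
2. We show that a rate factor of at least $c\,n^{1/(120\kappa)}$ is necessary in the worst case, where $c>0$ is universal (Section V). A constant rate factor therefore forces a loss of order $\log n$ in accuracy.
3. We show that the two input classes of [1] behave differently (Section VI). For linear systems with bounded pointwise input variation, the upper bound survives if the sensor observes the input. For bounded total variation it fails already for $\dot x=u$. It also fails for a planar nonlinear system with bounded inputs.

The algorithm works on $\log n$ time scales at once. Coding each scale separately would multiply both the error and the rate by $\log n$. To avoid the loss in rate, the sensor transmits at a coarse scale only when doing so rules out most of the remaining words of an offline codebook. Otherwise, the estimator's list of candidates can be shortened without communication, at an additive cost in accuracy. The intervals on which transmissions occur then form a sparse family, and their messages fit into a channel of fixed rate.

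### A. Related Work

The data-rate theorem for linear systems is developed in [2]–[4] and surveyed in [5]. Entropy characterizations for nonlinear systems without uncertain inputs appear in [6], [7]. For uncertain control systems, the invariance feedback entropy of [8] equals the minimal rate for set invariance. Causality is built into its definition, so it does not compare online with offline description. For linear systems, [8] gives a volume lower bound that is tight in certain cases.

For stochastic systems, variable-length codes come within additive gaps of a directed information, which is again a causal benchmark [9], [10]. Causal and noncausal rates are compared in [11] for scalar Gaussian sources. The closest work in its error criterion is that of Cont and Heidari [12]. They show that causal quantization of a scalar stationary source with bounded error costs at most one extra bit per sample, when rate is measured by output entropy. Our setting is worst-case, fixed-rate, and of arbitrary dimension. We know of no earlier bound on $R$ in terms of $h_{\rm est}$ and $n$ alone.

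Several of our tools are borrowed. Counting surviving codewords is the halving argument of online learning [13], and restarting it on a hierarchy of intervals is in the spirit of [14]. Lemma 3 is a greedy clustering argument of the kind used for sparse covers [15]. Sparse families of stopping intervals come from harmonic analysis [16], and our schedule is a form of earliest-deadline-first [17]. The example in Section V exploits the difference between the peak and RMS gains of a filter [18].

## II. Preliminaries

We write $\log$ for the base-2 logarithm. We write $|S|$ for the cardinality of a finite set and $|I|$ for the length of an interval. Sums of sets are Minkowski sums. We fix a seminorm $\|\cdot\|$ on $\mathbb R^n$, so the estimation of a linear output is included, and we set $\|z\|_I=\sup_{t\in I}\|z(t)\|$.

We use the following standard fact. If $W\subset\mathbb R^n$ is closed, convex and symmetric and $\lambda\ge1$, then

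$$
\lambda W \text{ is covered by at most } (2\lambda+1)^n \text{ translates of } W. \tag{1}
$$

It follows by comparing volumes in the span of $W$, modulo the largest subspace contained in $W$.

Until Section VI we consider systems

$$
\dot x(t)=Ax(t)+u(t),\qquad x(0)=0,\qquad u\in\mathcal U, \tag{2}
$$

where $\mathcal U$ is the set of measurable signals with values in a compact convex set $U=-U\subset\mathbb R^n$. An input matrix can be absorbed into $U$. The solution with initial state $x$ and input $u$ is denoted by $\xi_{x,u}$. The next two definitions follow [1].

**Definition 1.** A set of functions is *$(T,\varepsilon)$-approximating* if for every $u\in\mathcal U$ it contains a $z$ with $\|z-\xi_{0,u}\|_{[0,T]}\le\varepsilon$. Let $s_{\rm est}(T,\varepsilon)$ be the least cardinality of such a set. The *$\varepsilon$-estimation entropy* is

$$
h_{\rm est}(\varepsilon)=\limsup_{T\to\infty}\frac1T\log s_{\rm est}(T,\varepsilon).
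$$

**Definition 2.** An *estimation algorithm* has a sampling period $T_p$ and a finite alphabet $\Gamma$. At time $iT_p$ the sensor sends a symbol that depends on $x(0),x(T_p),\dots,x(iT_p)$. From the symbols received so far, the estimator produces a function $z$ on $[iT_p,(i+1)T_p)$. The *bit rate* is $(\log|\Gamma|)/T_p$. We let $R(\varepsilon)$ be the infimum of the bit rates of algorithms that ensure $\|z(t)-x(t)\|\le\varepsilon$ for all $t\ge0$ and all inputs.

Counting symbol sequences gives $h_{\rm est}(\varepsilon)\le R(\varepsilon)$ [1, Proposition 1].

## III. Covering Bounds Implied by Entropy

In this section, we show that the entropy of (2) controls covering numbers over every finite horizon. We then use this to restart the estimation periodically without accumulating error.

Fix $\varepsilon>0$ and any $H>h_{\rm est}(\varepsilon)$. Measuring time in units of $1/H$ preserves the form of (2) and divides all rates by $H$. In the lemmas and the proposition of Sections III and IV we therefore assume

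$$
h_{\rm est}(\varepsilon)<1. \tag{3}
$$

An algorithm of rate $\beta$ under (3) has rate $\beta H$ in the original units, and we may then let $H$ decrease to $h_{\rm est}(\varepsilon)$.

Define

$$
\mathcal R_k=\{\xi_{0,u}(k):u\in\mathcal U\},\qquad
V=\{x:\ \|\xi_{x,2v}\|_{[0,\infty)}\le2\varepsilon\text{ for some }v\in\mathcal U\}.
$$

The set $V$ consists of the state errors that a difference of two future inputs can hide forever. We call $v$ a *witness* for $x$.

Both sets are convex and symmetric. They are closed because $\mathcal U$ is weak\* compact in $L^\infty$ and $\xi_{x,2v}(t)$ is continuous in $(x,v)$ for each $t$. For the same reason, if $x\notin V$, there is a finite $T$ such that $\|\xi_{x,2v}\|_{[0,T]}>2\varepsilon$ for all $v\in\mathcal U$.

**Lemma 1.** *For every integer $k\ge1$:*

1. *there are at most $2^k$ functions such that every $\xi_{0,u}$, $u\in\mathcal U$, is within $2\varepsilon$ of one of them on $[0,k]$;*
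2. *$\|\xi_{0,u}\|_{[0,k]}\le2^k\varepsilon$ for all $u\in\mathcal U$;*
3. *$\mathcal R_k$ is covered by at most $2^k$ translates of $V$.*

*Proof.* Take $M$ inputs on $[0,k)$ whose trajectories are pairwise more than $2\varepsilon$ apart on $[0,k]$. Form all $M^p$ concatenations of $p$ of them. Two distinct concatenations produce the same state at the start of the first block in which they differ. By linearity, their trajectories are more than $2\varepsilon$ apart on that block. Hence $M^p\le s_{\rm est}(pk,\varepsilon)$ for all $p$, and (3) gives $M\le2^k$. A maximal family proves part 1.

If part 2 failed for $u$, the inputs $\lambda u$, for $2^k+1$ equally spaced values of $\lambda$ from $-1$ to $1$, would violate this bound on $M$.

For part 3, take $M$ points of $\mathcal R_k$ whose pairwise differences lie outside $V$. Choose one finite $T$, as above, that works for all these differences. Concatenate $p$ of the corresponding inputs and continue with zero. At the end of the first block in which two concatenations differ, the difference of their states is one of the chosen differences. Their later inputs differ by $2v$ for some $v\in\mathcal U$. The trajectories therefore become more than $2\varepsilon$ apart within $T$ further time units. Thus $M^p\le s_{\rm est}(pk+T,\varepsilon)$ for all $p$, so $M\le2^k$. A maximal family gives the cover. ∎

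**Lemma 2.** *For every integer $L\ge1$ there is a set $Q\subset\mathbb R^n$ with $|Q|\le2^{L+6n}$ and $e^{AL}V+\mathcal R_L\subset Q+V$.*

*Proof.* If $x\in V$ has witness $v$, then $\xi_{x,2v}(L)\in V$, so $e^{AL}x\in V+2\mathcal R_L$. It therefore suffices to cover $V+3\mathcal R_L$. By (1) and Lemma 1, the set $3\mathcal R_L$ is covered by $7^n2^L$ translates of $V$. By (1), the set $V+V$ is covered by $5^n$ translates of $V$. Finally, $35^n\le2^{6n}$. ∎

Set $\hat x_0=0$. By Lemma 2, at each time $pL$, $p\ge1$, the sensor can choose $q_p\in Q$ so that

$$
\hat x_p=e^{AL}\hat x_{p-1}+q_p,\qquad \tilde x_p:=x(pL)-\hat x_p\in V.
$$

The sensor also chooses a witness $v_p$ for $\tilde x_p$. For $t\ge0$, linearity gives

$$
x(pL+t)=e^{At}\hat x_p+\xi_{\tilde x_p,2v_p}(t)+3y_p(t), \tag{4}
$$

where $y_p$ is the trajectory from zero under the input $(u(pL+\cdot)-2v_p)/3\in\mathcal U$. The middle term has seminorm at most $2\varepsilon$. The sensor can compute $y_p(t)$ from $x(pL+t)$ using (4).

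This already shows that rates arbitrarily close to the entropy suffice, if we accept an exponential loss in accuracy.

**Corollary 1.** *For every system (2) and all $\varepsilon,\delta>0$,*

$$
R(2^{6n/\delta+3}\varepsilon)\le(1+\delta)\,h_{\rm est}(\varepsilon).
$$

*Proof.* Normalize as in (3) and let $L=\lceil6n/\delta\rceil$. Send $q_p$ at time $pL$, and estimate $x(pL+t)$ by $e^{At}\hat x_p$ for $0\le t<L$. The rate is at most $1+6n/L\le1+\delta$. By (4) and Lemma 1, the error is at most $(2+3\cdot2^L)\varepsilon\le2^{L+2}\varepsilon$. ∎

## IV. Bit Rate Upper Bound and Algorithm

In this section, we reduce the exponential loss to a logarithmic one by tracking the last term of (4) in real time.

Fix integers $b\ge2$ and $J\ge1$, and put $L=b^J$ and $\rho=2\varepsilon$. Let $y$ be a trajectory of (2), sampled at integer times. Our first goal is to estimate $y$ on $[L,2L)$.

Let $y^s$ be the trajectory obtained by setting the input of $y$ to zero from time $s$ on. For $t\ge s$ we have $y^s(t)=e^{A(t-s)}y(s)$, which the sensor knows at time $s$.

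A *node* is an interval $I=[ib^j,(i+1)b^j)\subset[L,2L)$, with $i$ an integer and $j\in\{0,\dots,J\}$. The nodes form a $b$-ary tree with root $[L,2L)$. We denote the parent of $I$ by $I^+$ and the left endpoint of $I$ by $a_I$, and we set

$$
s_I=a_I-|I|,\qquad t_I=a_I+|I|.
$$

The root has $s_I=0$, and every other node has $s_I>s_{I^+}$.

By Lemma 1 and time invariance, we can fix for each node a codebook $Z_I$ with

$$
|Z_I|\le2^{2|I|}
$$

such that every trajectory whose input vanishes before $s_I$ is within $\rho$ of a member of $Z_I$ on $I$. This applies in particular to $y-y^{s_I}$, and to $y^s-y^{s_I}$ for $s\ge s_I$.

### A. Shortening a list or eliminating codewords

Given an interval $I$ and a finite set $Z$ of functions, call a function $\phi$ *compatible* with a function $g$ if $\|\phi-g-z\|_I\le2\rho$ for some $z\in Z$. In our application, $g$ is a prediction and $z$ accounts for inputs that have not yet arrived.

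**Lemma 3.** *Let $\mathcal C,Z,E$ be finite sets of functions whose domains contain $I$, and let $r\ge0$ and $D\ge1$. There are a set $\mathcal L$ with $|\mathcal L|\le D|Z|^2$ and sets $S(c)\subset E$, $c\in\mathcal C$, with $|S(c)|\le|E|/D$, that have the following property. For every function $g$ and every $c\in\mathcal C$ with $\|g-c\|_I\le r$, at least one of these statements holds:*

1. *$\|g-\ell\|_I\le r+4\rho$ for some $\ell\in\mathcal L$;*
2. *every $\phi\in E$ compatible with $g$ belongs to $S(c)$.*

*Proof.* Let

$$
N(c)=\{\phi\in E:\ \|\phi-c-z\|_I\le r+2\rho\text{ for some }z\in Z\}.
$$

Start with $G=\emptyset$. As long as some $c$ satisfies $|N(c)\setminus G|>|E|/D$, select it and add $N(c)$ to $G$. The set $\mathcal C'$ of selected elements has at most $D$ members. With the final $G$, put

$$
\mathcal L=\mathcal C'+Z-Z,\qquad S(c)=N(c)\setminus G.
$$

These sets have the stated sizes.

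Let $\|g-c\|_I\le r$. Every $\phi\in E$ compatible with $g$ lies in $N(c)$. If none of them lies in $G$, statement 2 holds. Otherwise there are $\phi$, $c'\in\mathcal C'$ and $z,z'\in Z$ with $\|\phi-g-z\|_I\le2\rho$ and $\|\phi-c'-z'\|_I\le r+2\rho$. Then statement 1 holds with $\ell=c'+z'-z$. ∎

### B. Approximating function construction

The sensor assigns to each node $I$ a list $\mathcal L_I$ of functions on $I$, a member $\ell_I\in\mathcal L_I$, and a label, *active* or *passive*. The estimator will learn every list. At an active node the list has one member, so the estimator will learn $\ell_I$ as well.

The root is active, with list $\{0\}$. For any other node $I$, let $P(I)$ be the smallest active node that strictly contains $I$. Functions are restricted to subintervals as needed. All finite sets are ordered, and Lemma 3 is applied, by fixed rules known to both parties.

> **Algorithm 1.** Step performed at time $s_I$ for a non-root node $I$.
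>
> 1. Set $P=P(I)$, $d=\log_b(|P|/|I|)$ and $r=(5d-4)\rho$.
> 2. Set $g_I=\ell_P+y^{s_I}-y^{s_P}$.
> 3. Set $\mathcal C_I=\mathcal L_{I^+}+Z_{I^+}$. Choose $c\in\mathcal C_I$ with $\|g_I-c\|_I\le r$.
> 4. Let $E_I$ consist of the members of $\ell_P+Z_P$ that belong to $S_{I'}$ for every active node $I'$ with $P(I')=P$ and $t_{I'}\le s_I$.
> 5. Apply Lemma 3 to $\mathcal C_I$, $Z_I$, $E_I$, $r$ and $D=2^{16|I|}$, obtaining $\mathcal L$ and $S(\cdot)$.
> 6. If some $\ell\in\mathcal L$ satisfies $\|g_I-\ell\|_I\le r+4\rho$, label $I$ passive and set $\mathcal L_I=\mathcal L$, $\ell_I=\ell$.
> 7. Otherwise, label $I$ active and set $\mathcal L_I=\{c\}$, $\ell_I=c$, $S_I=S(c)$.

The members of $E_I$ and $S_I$ are counted as functions on all of $P$. The step for $I$ uses only samples up to time $s_I$ and the results for nodes $I'$ with $s_{I'}<s_I$. It is therefore causal.

**Lemma 4.** *The choice in line 3 is always possible. Every node satisfies*

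$$
|\mathcal L_I|\le2^{20|I|},\qquad \|y^{s_I}-\ell_I\|_I\le5\rho\log_b(L/|I|), \tag{5}
$$

*and every non-root node satisfies $|\mathcal C_I|\le2^{22b|I|}$.*

*Proof.* Lemma 3 gives $|\mathcal L_I|\le2^{16|I|}2^{4|I|}$. Hence $|\mathcal C_I|\le2^{20|I^+|+2|I^+|}=2^{22b|I|}$.

We show by induction that line 3 succeeds and that

$$
\|g_I-\ell_I\|_I\le5d\rho. \tag{6}
$$

The increment $y^{s_I}-y^{s_{I^+}}$ is within $\rho$ of a member of $Z_{I^+}$. If $d=1$, then $g_I$ equals $\ell_{I^+}$ plus this increment. If $d>1$, then $P(I^+)=P$, and $g_I$ equals $g_{I^+}$ plus this increment. By (6) for the parent, $g_{I^+}$ is within $5(d-1)\rho$ of $\ell_{I^+}$. In both cases $g_I$ is within $(5d-4)\rho=r$ of a member of $\mathcal C_I$. Each of lines 6 and 7 then gives (6).

The second bound in (5) holds at the root, since $y^0=0$. For other nodes it follows by induction from (6) and the identity

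$$
y^{s_I}-\ell_I=(g_I-\ell_I)+(y^{s_P}-\ell_P).\qquad\blacksquare
$$

### C. Sparsity of the active nodes

The following bound does not depend on the depth $J$ of the tree.

**Lemma 5.** *For every interval $W$, the lengths of the active nodes contained in $W$ sum to at most $2|W|$.*

*Proof.* Fix an active node $P$, and let $\mathcal A$ be the set of active nodes $I$ with $P(I)=P$. These nodes are pairwise disjoint. We claim that

$$
\sum_{I\in\mathcal A}|I|\le|P|/2. \tag{7}
$$

Assume that $\mathcal A$ is nonempty. Choose $\phi^*\in\ell_P+Z_P$ within $\rho$ of $\ell_P+y-y^{s_P}$ on $P$. This choice depends on the future input and is used only in the analysis. For $I\in\mathcal A$,

$$
\ell_P+y-y^{s_P}=g_I+(y-y^{s_I}),
$$

and $y-y^{s_I}$ is within $\rho$ of a member of $Z_I$. So $\phi^*$ is compatible with $g_I$.

Since $I$ is active, statement 2 of Lemma 3 holds at $I$. Induction on $s_I$ now shows that $\phi^*\in E_I$ and $\phi^*\in S_I$ for all $I\in\mathcal A$. In particular, no such $S_I$ is empty.

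Consider the intervals $[s_I,t_I)$, $I\in\mathcal A$. Each has length $2|I|$, and their union has measure at least $\sum_{\mathcal A}|I|$. Pass to a minimal subfamily with the same union and order it by left endpoints. The intervals in odd positions are pairwise disjoint, and so are those in even positions. One of these two families gives nodes $I_1,\dots,I_m$ with

$$
t_{I_i}\le s_{I_{i+1}},\qquad \sum_{i=1}^m|I_i|\ge\frac14\sum_{I\in\mathcal A}|I|.
$$

Line 4 gives $E_{I_{i+1}}\subset S_{I_i}$, and Lemma 3 gives $|S_{I_i}|\le2^{-16|I_i|}|E_{I_i}|$. Therefore

$$
1\le|S_{I_m}|\le2^{-16\sum_i|I_i|}\,2^{2|P|}.
$$

Thus $\sum_i|I_i|\le|P|/8$, which proves (7).

Iterating (7), the active nodes contained in $P$, including $P$, have total length at most $2|P|$. Apply this to the maximal active nodes contained in $W$, which are disjoint. ∎

### D. Transmission at a fixed rate

**Proposition 1.** *The sensor can send $88b+32$ bits at each of the times $0,1,\dots,2L-1$ so that, at every integer time $t\in[L,2L)$, the estimator knows a function within $(10J+4)\varepsilon$ of $y$ on $[t,t+1)$.*

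*Proof.* The *message* of an active non-root node $I$ is the index of $\ell_I$ in $\mathcal C_I$. By Lemma 4, it can be written as exactly $|I|$ packets of $22b$ bits. Its *window* is $W_I=[s_I,a_I)$. Distinct nodes have distinct windows, and any two windows are nested or disjoint.

We provide four packet slots at each integer time $t$. Each slot is given to the message with the shortest window among the unfinished messages whose windows contain $t$. Each slot also carries three flag bits, indicating whether it is used, whether it starts a message, and whether it ends one.

*Every message is delivered within its window.* Suppose that the message of $I$ is not. Then all $4|I|$ slots in $W_I$ were used by messages whose windows lie in $W_I$. These messages, including that of $I$, belong to active nodes contained in $[s_I,t_I)$. By Lemma 5 they have at most $4|I|$ packets in total. So all their packets were sent, a contradiction.

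*The estimator can identify the messages.* A message that starts while another is in progress has a shorter window, and it ends before the other resumes. Messages are therefore nested like brackets, and the flags separate them. The number of packets in a message gives $|I|$. The time of its last packet then determines $W_I$, and hence $I$.

*The estimator can construct the lists.* By time $a_I$ it knows the labels and messages of all nodes that begin at or before $a_I$. These include the ancestors of $I$ and the nodes used in line 4. The sets $\mathcal C_I$, $E_I$, $\mathcal L$ and $S(\cdot)$ depend on the trajectory only through these labels and messages. By induction, the estimator knows $\mathcal L_I$ at time $a_I$, and also $S_I$ if $I$ is active.

Finally, at each integer time $t\in[L,2L)$, the sensor sends the index of $\ell_I$ in $\mathcal L_I$ for the leaf $I=[t,t+1)$. This takes 20 bits, and the estimator outputs $\ell_I$. By (5) and part 2 of Lemma 1 with $k=2$,

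$$
\|y-\ell_I\|_I\le\|y-y^{t-1}\|_I+\|y^{t-1}-\ell_I\|_I\le4\varepsilon+5J\rho.
$$

The number of bits per sampling time is $4(22b+3)+20=88b+32$. ∎

### E. Bit rate upper bound

**Theorem 1.** *Consider any system (2) of dimension $n$, any seminorm, and any $\varepsilon>0$. If $b\ge2$ and $J\ge1$ are integers with $b^J\ge n$, then*

$$
R\big((30J+14)\,\varepsilon\big)\le212\,b\,h_{\rm est}(\varepsilon).
$$

*Proof.* Normalize as in (3), and use the decomposition (4) with $L=b^J$. The index of $q_p$ has at most $L+6n\le7L$ bits. Send it during $[pL,(p+1)L)$, seven bits at a time. The estimator then knows $\hat x_p$ by time $(p+1)L$.

During $[pL,(p+2)L)$, run Proposition 1 on $y_p$, and call its output $\hat y_p$. For $t\in[L,2L)$, estimate $x(pL+t)$ by $e^{At}\hat x_p+3\hat y_p(t)$. By (4), the error is at most

$$
2\varepsilon+3(10J+4)\varepsilon=(30J+14)\varepsilon.
$$

To cover $[0,L)$, extend $x$ and $u$ by zero to $[-L,0)$ and include $p=-1$, with $\hat x_{-1}=0$ and $v_{-1}=0$. The symbols belonging to negative times are known in advance and need not be sent.

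At most two runs of Proposition 1 are in progress at any time. The total number of bits per unit time is therefore at most $2(88b+32)+7\le212b$. ∎

Taking $b=2$ gives the inequality stated in the introduction.

## V. Necessity of the Logarithmic Factor

In this section, we construct stable single-input systems whose entropy decays exponentially in $\varepsilon$, while their minimal bit rate stays above a constant until $\varepsilon$ is of order $\log n$. Large output peaks of these systems take long to prepare. They are rare, and so they are cheap to describe offline. In real time, the information that determines a peak arrives too quickly at every time scale before it.

### A. The system

Fix an integer $N\ge2$. For $1\le p\le N$, let $k_p$ be the impulse response of the transfer function $\big(8p/(s+8p)\big)^{64p^2}$. It is a Gamma density with mean $8p$ and variance 1. Its Fourier transform satisfies

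$$
|\hat k_p(\omega)|=\Big(1+\frac{\omega^2}{64p^2}\Big)^{-32p^2}\le\frac1{1+\omega^2/2}. \tag{8}
$$

Fourier inversion gives $\max k_p\le1$. Since $k_p$ is unimodal and $k_p(0)=0$, we have $\int|\dot k_p|\le2$.

Let $\Omega=1000N^2$ and $\omega_p=4^p\Omega$. Consider the system with scalar input $|u|\le1$ and impulse response

$$
\sum_{p=1}^N\frac1p\,k_p(t)\cos\omega_pt. \tag{9}
$$

It has a realization with a Hurwitz matrix and dimension $\sum_p128p^2\le128N^3$. Choose coordinates in which the output is $x_1$. The reachable set is bounded, so we can scale the other coordinates to stay in $[-1,1]$. We use the infinity norm.

### B. Entropy upper bound

**Lemma 6.** *There is an absolute constant $C_1$ such that this system satisfies $h_{\rm est}(\varepsilon)\le C_1e^{-\varepsilon/2}$ for all $\varepsilon\ge3$.*

*Proof.* The coordinates other than $x_1$ can be approximated by zero. Write

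$$
x_1(t)=\sum_p\frac1p\operatorname{Re}\big(e^{i\omega_pt}\zeta_p(t)\big),\qquad
\zeta_p(t)=\int_0^tk_p(t-s)e^{-i\omega_ps}u(s)\,ds.
$$

Then $|\zeta_p|\le1$ and $|\dot\zeta_p|\le2$. Fix an integer $T$, and set $u=0$ after time $T$. Let $\alpha_p(j)=\max_{[j,j+1]}|\zeta_p|$, so that

$$
\alpha_p(j)^2\le\int_j^{j+1}\big(2|\zeta_p|^2+|\dot\zeta_p|^2\big)\,dt.
$$

Plancherel's theorem and (8) give

$$
\sum_{j=0}^{T-1}\sum_p\alpha_p(j)^2\le\frac1{2\pi}\int|\hat u(\omega)|^2\sum_p\frac4{2+(\omega-\omega_p)^2}\,d\omega\le5T. \tag{10}
$$

The last step uses $\int u^2\le T$ and the fact that the frequencies $\omega_p$ are more than 10 apart.

Let $\nu(j)$ be the least integer $\nu\ge0$ with $\sum_{p>\nu}\alpha_p(j)/p\le\varepsilon-1$. Put $\lambda=e^{\varepsilon-3}\ge1$. If $\nu=\nu(j)\ge1$, then

$$
\sum_{p\ge\nu}\frac{\alpha_p(j)}p>\varepsilon-1,\qquad \sum_{\nu\le p\le\lambda\nu}\frac1p\le1+\ln\lambda=\varepsilon-2.
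$$

Hence $\sum_{p>\lambda\nu}\alpha_p(j)/p>1$. Since $\sum_{p>\lambda\nu}p^{-2}\le2/(\lambda\nu)$, the Cauchy–Schwarz inequality gives $\sum_p\alpha_p(j)^2\ge\lambda\nu/2$. By (10),

$$
\sum_{j=0}^{T-1}\nu(j)\le\theta T,\qquad \theta:=10e^{3-\varepsilon}.
$$

The number of possible sequences $(\nu(j))_j$ is thus at most $\binom{T+\lfloor\theta T\rfloor}{T}\le\big(e(1+1/\theta)\big)^{\theta T}$.

For $0<\delta\le1$, the 2-Lipschitz functions from a unit interval to the unit disc are covered by $2^{C_0/\delta}$ uniform balls of radius $\delta$, where $C_0$ is absolute [19]. On $[j,j+1]$, with $\nu=\nu(j)$, approximate $\zeta_p$ to within $\delta_p=\frac12\sqrt{p/\nu}$ for $p\le\nu$, and replace the remaining $\zeta_p$ by zero.

Since $\sum_{p\le\nu}p^{-1/2}\le2\sqrt\nu$, the error in $x_1$ is at most $\sum_{p\le\nu}\delta_p/p+\varepsilon-1\le\varepsilon$. The logarithm of the number of approximations is at most $\sum_{p\le\nu}C_0/\delta_p\le4C_0\nu$. Consequently,

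$$
h_{\rm est}(\varepsilon)\le\theta\big(4C_0+\log(e(1+1/\theta))\big).
$$

As $\theta\le10$, the right side is at most an absolute constant times $\sqrt\theta$. ∎

### C. Bit rate lower bound

**Lemma 7.** *Every estimation algorithm for this system with bit rate at most $1/48$ has worst-case error greater than $(\ln N)/20$. This holds even if the sensor observes the input.*

*Proof.* Choose a sampling time $t_0>8N+4$, and let $F_p=[t_0-8p-4,\,t_0-8p+4)$. For $\sigma\in\{-1,1\}^N$, let the input be $\sigma_p\cos\omega_ps$ for $s\in F_p$, and zero outside these intervals. Denote the output by $x_1^\sigma$. For $t\in[t_0-1,t_0)$,

$$
x_1^\sigma(t)=\sum_{p,p'}\frac{\sigma_{p'}}p\int_{F_{p'}}k_p(t-s)\cos\omega_p(t-s)\cos\omega_{p'}s\,ds.
$$

Expand each product of cosines as half a sum of two cosines. Every resulting cosine has frequency at least $\Omega$ in $s$, except for the term $\cos\omega_pt$ that arises when $p=p'$. Integration by parts bounds the integral of $k_p(t-s)$ against each oscillating cosine by $4/\Omega$. Therefore

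$$
\Big|x_1^\sigma(t)-\sum_p\frac{\sigma_pm_p(t)}{2p}\cos\omega_pt\Big|\le\frac{4N^2}\Omega=0.004, \tag{11}
$$

where $m_p(t)=\int_{F_p}k_p(t-s)\,ds$. In this integral the argument $t-s$ covers $[8p-3,8p+3]$. Chebyshev's inequality gives $m_p(t)\ge8/9$.

Now take $\sigma$ uniformly at random. Let $M$ be the sequence of symbols sent strictly before $t_0$, and let $\iota_p$ be the mutual information $\mathsf I(\sigma_p;M)$. The symbols sent before time $t_0-8p-4$ are determined by $\sigma_{p+1},\dots,\sigma_N$. The interval $[t_0-8p-4,t_0)$ contains at most $(8p+4)/T_p$ sampling times. By independence of the signs,

$$
\sum_{p'\le p}\iota_{p'}\le\mathsf I(\sigma_1,\dots,\sigma_p;M\mid\sigma_{p+1},\dots,\sigma_N)\le\frac{8p+4}{48}\le\frac p4.
$$

Summation by parts gives $\sum_p\iota_p/p\le\Lambda/4$, where $\Lambda=\sum_{p\le N}1/p$.

Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $M$, and put $\pi_p=\Pr(\sigma_p=1\mid M)$. By Pinsker's inequality,

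$$
\Pr(\sigma_p\ne\sigma_p')=\tfrac12-\tfrac12\,\mathbb E(1-2\pi_p)^2\ge\tfrac12-\iota_p.
$$

So there are two sign vectors $\sigma,\sigma'$ that produce the same $M$ and satisfy

$$
\sum_{p:\,\sigma_p\ne\sigma_p'}\frac1p\ge\frac\Lambda4. \tag{12}
$$

The set $\{t:\sigma_p\cos\omega_pt\ge1/2\}$ consists of closed intervals, each one third of a period long. Since $\omega_{p+1}=4\omega_p$, each of them contains one of the intervals for $p+1$. Also, $[t_0-1,t_0)$ contains one of the intervals for $p=1$. Hence some $t\in[t_0-1,t_0)$ satisfies $\sigma_p\cos\omega_pt\ge1/2$ for all $p$.

At this time, (11) and (12) give

$$
x_1^\sigma(t)-x_1^{\sigma'}(t)\ge\frac49\cdot\frac\Lambda4-0.008>\frac\Lambda{10}.
$$

The estimator gives the same estimate for both trajectories at time $t$. Its error on one of them exceeds $\Lambda/20>(\ln N)/20$. ∎

### D. The trade-off between accuracy and rate

Lemmas 6 and 7 prove the following theorem.

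**Theorem 2.** *For every integer $N\ge2$ there is a stable single-input system (2) of dimension at most $128N^3$ such that, in the infinity norm,*

$$
h_{\rm est}(\varepsilon)\le C_1e^{-\varepsilon/2}\ \text{ for }\varepsilon\ge3,
\qquad
R(\varepsilon)\ge\frac1{48}\ \text{ for }\varepsilon\le\frac{\ln N}{20}.
$$

Let $\Pi(n,\kappa)$ be the least number such that $R(\kappa\varepsilon)\le\Pi(n,\kappa)\,h_{\rm est}(\varepsilon)$ for all systems (2) of dimension at most $n$, all seminorms, and all $\varepsilon>0$.

**Corollary 2.** *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $\kappa\ge44$,*

$$
c\,n^{1/(120\kappa)}\le\Pi(n,\kappa)\le424\,n^{74/\kappa}.
$$

*In particular, for a sequence $\kappa_n\ge44$, the numbers $\Pi(n,\kappa_n)$ are bounded if and only if $(\log n)/\kappa_n$ is bounded.*

*Proof.* For the upper bound, apply Theorem 1 with

$$
J=\lfloor(\kappa-14)/30\rfloor\ge\kappa/74,\qquad b=\max\{2,\lceil n^{1/J}\rceil\}\le2n^{1/J}.
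$$

For the lower bound, let $N=\lfloor(n/128)^{1/3}\rfloor$. If $N\ge e^{60\kappa}$, apply Theorem 2 with $\varepsilon=(\ln N)/(20\kappa)\ge3$. This gives $\Pi(n,\kappa)\ge N^{1/(40\kappa)}/(48C_1)$, and $N\ge n^{1/3}/11$.

If $N<e^{60\kappa}$, then $n^{1/(120\kappa)}$ is bounded by an absolute constant, so it suffices to show that $\Pi\ge1$. Consider $\dot x=x+u$ with $|u|\le1$. The values $x(T)$ fill an interval of length $2(e^T-1)$. Each trajectory is within 1 of $\gamma e^t$, where $\gamma=\int_0^\infty e^{-s}u(s)\,ds\in[-1,1]$. It follows that $h_{\rm est}(\varepsilon)=\log e$ for all $\varepsilon\ge2$. Thus $R(2\kappa)\ge h_{\rm est}(2\kappa)=h_{\rm est}(2)>0$. ∎

## VI. Other Input Classes and Nonlinear Systems

In this section, we examine which assumptions of Theorem 1 can be relaxed. Definitions 1 and 2 apply to any family of trajectories. An approximating set for a family also approximates its uniform limits on $[0,T]$. Throughout, $b\ge2$ and $J\ge1$ are integers and $\kappa=30J+14$.

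### A. General input sets and initial states

**Remark 1.** Let $U$ be any nonempty compact set, with piecewise-constant or measurable inputs. This includes switched systems $\dot x=Ax+u_{\sigma(t)}$ under arbitrary switching. Trajectories for the convex hull $\operatorname{co}U$ are uniform limits, on bounded intervals, of trajectories for $U$. Taking differences, the entropy for the symmetric set $U'=\operatorname{co}U-\operatorname{co}U$ at accuracy $2\varepsilon$ is at most $2h_{\rm est}(\varepsilon)$. Moreover, $U\subset u_0+U'$ for any $u_0\in U$, and the response to $u_0$ is known. Theorem 1 therefore gives $R(2\kappa\varepsilon)\le424\,b\,h_{\rm est}(\varepsilon)$ whenever $b^J\ge n$.

**Remark 2.** Suppose that $x(0)$ ranges over a compact set, and let $h_{\rm est}$ count all the resulting trajectories. Normalize as in (3), and let $b^J\ge n$. The sensor can apply Theorem 1 to $x(t)-e^{At}x(0)$. For large $i$, the free responses have a $(2^{i+2},\varepsilon)$-approximating set whose indices take $2^{i+2}$ bits. The sensor sends an index during $[2^i,2^{i+1})$, for use on $[2^{i+1},2^{i+2})$. After a finite transient, this gives error at most $(\kappa+1)\varepsilon$ at any rate above $(212b+4)h_{\rm est}(\varepsilon)$.

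### B. Inputs with bounded pointwise variation

We recall the two classes of [1], taking the initial input to be zero. Both consist of piecewise-right-continuous signals $u:[0,\infty)\to\mathbb R^m$ with $u(0)=0$.

- In $\mathcal U^p(\mu,\eta)$, we require $\|u(t+\tau)-u(t)\|_\infty\le\mu\tau+\eta$ for all $t,\tau\ge0$.
- In $\mathcal U^s(\mu,\eta)$, the same bound is imposed on the total variation of $u$ over $[t,t+\tau]$.

**Corollary 3.** *Consider $\dot x=Ax+Bu$ with $x(0)=0$ and $u\in\mathcal U^p(\mu,\eta)$. Suppose that the sensor also observes the input continuously. If $b^J\ge n+m$, then $R(4\kappa\varepsilon)\le212\,b\,h_{\rm est}(\varepsilon)$.*

*Proof.* Consider the augmented system

$$
\dot x=Ax+Bv+Bw_1,\qquad \dot v=w_2,\qquad \|w_1\|_\infty\le2\eta,\quad\|w_2\|_\infty\le\mu,
$$

started at zero, with the seminorm $\|x\|$. It has the form (2). If $w_1,w_2$ are piecewise constant, right-continuous, and zero near time zero, then $(v+w_1)/4\in\mathcal U^p(\mu,\eta)$. Such inputs are dense in $L^1[0,T]$ among the admissible ones. Hence the entropy of the augmented system at accuracy $4\varepsilon$ is at most $h_{\rm est}(\varepsilon)$.

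It remains to lift each actual trajectory causally to the augmented system. If $\eta=0$, take $v=u$. Otherwise the sensor runs the filter

$$
\dot v_i=\mu\operatorname{sat}\big((u_i-v_i)/\eta\big),\qquad v(0)=0,
$$

where $\operatorname{sat}$ clips to $[-1,1]$.

Fix $t$, and let $s$ be the supremum of the times $s'\le t$ with $u_i(s')-v_i(s')\le\eta$. Then $\dot v_i=\mu$ on $(s,t)$. Letting $s'$ tend to $s$ through such times gives

$$
u_i(t)\le v_i(s)+\eta+\mu(t-s)+\eta=v_i(t)+2\eta.
$$

The opposite bound is symmetric. So $w_1=u-v$ is admissible, and Theorem 1 applies to $(x,v)$. ∎

The logarithmic factor is needed here too. The class $\mathcal U^p(0,2)$ contains the inputs used in Lemma 7, and its members satisfy $|u|\le2$, so Lemma 6 applies after scaling by 2.

### C. Inputs with bounded total variation and nonlinear systems

Lemma 1 used linearity and the freedom to concatenate inputs. If either is removed, the entropy need not bound the bit rate at all.

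**Proposition 2.** *Each of the following systems, started at zero, has $h_{\rm est}(\varepsilon)=0$ and $R(\varepsilon)\ge1/\varepsilon$ for every $\varepsilon>0$:*

1. *$\dot x=u$, with scalar $u\in\mathcal U^s(0,1)$;*
2. *$\dot x_1=1$, $\dot x_2=\psi(x_1)u$, with $|u|\le1$. Here $\psi:\mathbb R\to[0,1]$ is smooth, equals 1 on the intervals $[2^i,2^i+i]$, $i\ge1$, and vanishes at distance at least 1 from their union.*

*Proof.* Fix $\varepsilon$. For the first system, cut $[0,T]$ into $O(\sqrt T)$ intervals of length at most $\sqrt T$, in the interior of which $u$ varies by at most $\varepsilon/(2\sqrt T)$. The trajectory is within $\varepsilon/2$ of its piecewise-linear interpolant, whose slopes lie in $[-1,1]$. For large $T$, rounding the breakpoints and slopes to precision $\varepsilon/T^2$ adds at most $\varepsilon/2$ to the error. Hence $\log s_{\rm est}(T,\varepsilon)=O(\sqrt T\log T)$.

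For the second system, $x_1$ is known and $x_2(t)$ is a 1-Lipschitz function of $\int_0^t\psi$. Since $\int_0^T\psi=O(\log^2T)$, we get $\log s_{\rm est}(T,\varepsilon)=O(\log^2T)$. Both entropies are therefore zero.

In both systems the distances between trajectories are unbounded, so an algorithm with finite error has $|\Gamma|\ge2$. Choose a sampling period, in the second case one on which $\psi=1$. Consider two inputs that are zero until just after the start of this period and then equal $+1$ and $-1$. They produce the same symbols until the period ends, and the distance between their trajectories can be made arbitrarily close to $2T_p$. Hence $T_p\le\varepsilon$, and the bit rate is at least $1/\varepsilon$. ∎

## VII. Conclusion

For linear systems with bounded inputs and known initial state, the $\varepsilon$-estimation entropy determines the minimal bit rate up to a universal factor in rate and a factor $O(\log n)$ in accuracy. The logarithm is necessary, and we determined the whole trade-off between the two factors up to constants in the prefactor and the exponent. For inputs of bounded total variation and for nonlinear systems, the entropy can vanish while the minimal bit rate stays positive.

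Two questions remain. The first is whether the rate factor $1+\delta$ of Corollary 1 can be reached with a polylogarithmic loss in accuracy. The second is whether a computationally efficient algorithm can match Theorem 1.
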